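# Mutual Cribbing Makes the Capacity of the State-Dependent Multiple-Access Channel with One Informed Encoder Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-user discrete memoryless multiple-access channel (MAC) is governed by an i.i.d. state that is known non-causally to one encoder and is unknown to the other encoder and to the receiver. Bross and Lapidoth gave a single-letter formula for the capacity region when the informed encoder cribs from the uninformed one.

We let the uninformed encoder crib as well, or instead. Then no algorithm, given a channel with rational probabilities and arbitrary finite alphabets, can approximate the largest rate of the informed encoder to within one bit. The same holds for the semideterministic relay channel with the state known only to the source, and for the Gel'fand–Pinsker channel with a limited number of input sequences. A second result covers the absence of cribbing. Thus, of the four patterns of strictly causal cribbing with one informed encoder, only that of Bross and Lapidoth has a computable capacity region.

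**Keywords:** State-dependent MAC, cribbing encoders, Gel'fand–Pinsker channel, semideterministic relay channel, uncomputability.

## I. Introduction

Gel'fand and Pinsker [1] found the capacity of a channel whose state is known non-causally to the encoder. Willems and van der Meulen [2] found the capacity region of the MAC without states when one or both encoders crib, that is, observe the other's inputs. Building on Somekh-Baruch, Shamai and Verdú [3], Bross and Lapidoth [4] combined the two theories for the case where the only informed encoder is also the only one that cribs.

This work asks whether they can be combined for the other cribbing patterns. If the uninformed encoder cribs and has no message, the model is a relay channel whose relay sees the source's input without noise. Its capacity is known when there is no state [5], and when the receiver also knows the state [6], [7]. For a state known only to the source, Zaidi *et al.* [8] gave bounds.

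We prove that this last capacity cannot be approximated by an algorithm. Adding the reverse cribbing link to the model of [4] therefore rules out any formula that can be evaluated for all channels. So does removing the existing link.

We reduce from the permutation tests of Bowen, Chapman, Lubotzky and Vidick [9], [10]. Xiao [11] used these tests to prove that quantum capacity is uncomputable. As in [11], the time indices of a code supply the permuted points, and colors certify that two points differ. Wydaeghe [12] proved uncomputability for Gaussian networks with many nodes, and reports a result of Peng for the general discrete relay channel. That result does not cover a relay with noiseless observations, for which the problem without states is solved [5].

The proof has two main ingredients. The first is a pair of opposing entropy bounds which force a good code to match up its time indices. The second is that precoding against the state also encrypts the message, so that an uninformed encoder learns little about it even by perfect cribbing.

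Section II defines the model, Section III states the results, and Section IV proves them.

## II. Channel model

A state-dependent MAC has finite alphabets, a state law, and a memoryless transition law $p(y|x_1,x_2,s)$. It is *rational* if all these probabilities are rational. The states are i.i.d. and independent of the messages $W_1,W_2$, which are independent and uniform. Logarithms are to base two.

Encoder 2 knows the whole state sequence in advance. Encoder 1 and the receiver do not know it. The input $X_{i,t}$ of Encoder $i$ at time $t$ is a function of $W_i$ and, for $i=2$, of the state sequence. If Encoder $i$ *cribs*, this input may also depend on the other encoder's inputs before time $t$. There are four cribbing patterns.

The receiver estimates both messages from $Y^n$. The capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing average error probability. Let
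$$C_i=\max\{R_i:(R_1,R_2)\in\mathcal C\}.$$
To bound $C_i$ from above, we may fix the other message at the value with the smallest error probability.

A pattern is *computable* if some algorithm, given a rational channel and nonnegative rationals $\mu_1,\mu_2$, approximates $\max_{\mathcal C}(\mu_1R_1+\mu_2R_2)$ to any requested accuracy.

## III. Main results

The first result concerns cribbing by the uninformed encoder.

**Theorem 1.** *Suppose that Encoder 1 cribs, whether or not Encoder 2 does. There is an algorithm that, given a Turing machine and a positive integer $\ell$, outputs a rational channel and a rational number $R^*$ such that*

- *$C_2\ge R^*+\ell$ if the machine halts;*
- *$C_2\le R^*$ if it does not.*

*The transition law of this channel does not depend on $x_2$.*

With $\ell=3$, an approximation of $C_2$ to within one bit would decide the halting problem.

When Encoder 1 has no message, these channels are semideterministic relay channels whose source is connected only to the relay, by a noiseless link. The converse below lets $X_1^n$ be any function of $X_2^n$. Hence the same two bounds hold for the single-user Gel'fand–Pinsker channel $p(y|x_1,s)$ when the encoder may use at most $|\mathcal X_2|^n$ distinct input sequences.

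The second result concerns an informed encoder that does not crib.

**Theorem 2.** *Suppose that Encoder 2 does not crib, whether or not Encoder 1 does. There is an algorithm that, given a Turing machine and $\ell$, outputs a rational channel and a rational $R^*$ such that $C_1\ge R^*+\ell$ if the machine halts, and $C_1\le R^*$ otherwise. This remains true if Encoder 1 is also given the state sequence.*

**Corollary 1.** *When only Encoder 2 knows the state, a cribbing pattern is computable if and only if Encoder 2 cribs and Encoder 1 does not.*

Thus the other three patterns admit no computable single-letter formula, and no computable blocklength guarantees a given accuracy in a multi-letter formula. Formulas with unbounded auxiliary alphabets, such as that of [13] for the broadcast channel, are not excluded.

Our alphabets grow with the machine, and we make no claim about fixed alphabets or a single fixed channel. The case where both encoders know the state and both crib is not covered.

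## IV. Proofs

### A. Construction of the channel

Let $\Sigma$ be a finite set of free generators. A *test* consists of a finite set $\mathcal K$ of reduced words and a family $\mathcal A$ of subsets of $\mathcal K$. We take $\mathcal K$ to contain the empty word $1$ and to be closed under deletion of the first letter. A *finite action* assigns to each generator a permutation of a nonempty finite set $\Omega$. A point $\omega\in\Omega$ is *accepted* if
$$\{w\in\mathcal K:w\omega=\omega\}\in\mathcal A,$$
and is *rejected* otherwise.

Fix the test and the number $\lambda>0$ that Lemma 3 (Appendix A) associates with the machine. We may assume that some member of $\mathcal A$ contains $1$. Otherwise the machine does not halt, and a channel with constant output will do.

The construction has integer parameters $D\ge100$ and $P$, which are chosen in Section IV-D. Put $m=L=D^2$ and $Q=2|\mathcal K|+1$.

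Each channel use is divided into cells. In the intended code, cells at different times exchange pieces of the state without coding. The inputs do not say which cells are partners.

*Cells and pointers.* A channel use has one cell $\mathsf A$ and cells $\mathsf B_c,\mathsf C_c$ for $c\in\mathbb Z_Q$. Cells carry *pointers*, each of which is a *tail* or a *head*. For $w\in\mathcal K$, $c\in\mathbb Z_Q$ and $g\in\Sigma\cup\{1\}$, they are placed as follows.

| Type | One tail in | One head in |
|---|---|---|
| $\alpha(w,c)$ | $\mathsf A$ | $\mathsf B_c$ |
| $\gamma(w,c)$ | $\mathsf A$ | $\mathsf C_c$ |
| $\beta(g)$ | every $\mathsf B$-cell | every $\mathsf C$-cell |

Give the types distinct powers of two as weights. Let $a_j$ be the weight of pointer $j$. One use has $\Delta$ pointers, of total weight $\bar a$. Each type has equally many tails and heads.

A *label* is a map $\kappa:\mathcal K\to\mathbb Z_Q$ with $\{w:\kappa(w)=\kappa(1)\}\in\mathcal A$. For each $c$, the label *ties* together the tails $\gamma(w,c)$ with $\kappa(w)=\kappa(1)$.

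*Ports.* A *triangle type* is a pair $(g,w)$ with $g\in\Sigma\cup\{1\}$ and $w,gw\in\mathcal K$. Give these types distinct powers of two $\tau(g,w)$, with sum $\tau_0$, and put $\bar\tau=Q\tau_0$. The cells contain the following *ports*.

| Port | Location | Weight | Its pointers |
|---|---|---|---|
| anchor | one at each pointer $j$ | $Da_j$ | $j$ |
| direction | one at each pointer $j$ | $Da_j$ | $j$ |
| triangle $(g,w)$ | in $\mathsf A$, one for each $c$ | $\tau(g,w)$ | $\alpha(w,c),\ \gamma(gw,c+\kappa(gw))$ |
| triangle $(g,w)$ | one in $\mathsf B_c$ | $\tau(g,w)$ | $\alpha(w,c),\ \beta(g)$ |
| triangle $(g,w)$ | one in $\mathsf C_c$ | $\tau(g,w)$ | $\gamma(gw,c),\ \beta(g)$ |

Direction ports at tails and triangle ports in $\mathsf A$ are *donors*. The remaining direction and triangle ports are *copies*.

A port of weight $d$ holds one *sent* vector, and one *wanted* vector for each of its pointers. A vector has $m$ entries, or columns, in $\mathbb F_2^{Ld}$. All vectors of a port must have the same sum of entries, the port's *checksum*.

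*Letters.* A *letter* consists of a label and the contents of all ports of one use. We write it as $Z=(\kappa,S,F)\in\mathcal Z$.

- The *state part* $S\in\mathcal S$ consists of the donors and the anchors' wanted vectors.
- The *free part* $F$ consists of the copies and the first $m-1$ entries of each anchor's sent vector.

Draw an independent uniform column $\theta_k\in\{1,\dots,m\}$ for each cell $k$. The *view* $\tilde Y$ of a letter shows, for each $k$, the value $\theta_k$ and the cell's sent vectors with column $\theta_k$ removed. Apart from the $\theta_k$, it contains
$$b_0=L(m-1)(2D\bar a+3\bar\tau)$$
bits. Put $b_1=LD\bar a/2$ and $\rho=D\bar a+\bar\tau$. A port with $r$ vectors has $r(m-1)+1$ free entries, so
$$\log|\mathcal S|=b_0+b_1+L\rho. \tag{1}$$

*Boxes.* A *box* specifies a label, one column for each pointer, and every entry of every wanted vector outside the column of its pointer. Tied pointers must receive the same column. We also regard a box as the set of letters that agree with it.

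Two letters are *compatible* if some box contains both. A pairwise compatible set lies in a single box. Indeed, its letters share a label. For each class of tied pointers (possibly a single pointer), stack the wanted vectors into a string of $m$ columns. Strings at pairwise Hamming distance at most one all agree outside one column.

*The basic channel.* Its input is $(Z,T,U)$, where $T\in\mathbb F_2^{b_1}$ and $U\in\mathbb F_2^P$. Put
$$q=\frac{D^{-4}}{2\Delta|\mathcal Z|},\qquad \eta=\Delta q^2. \tag{2}$$
Its output is $(G,M,V)$, defined as follows.

- $G$ always shows $T$ and the columns $\theta_k$. With probability $1-q$ it also shows the view. With probability $q$ the use is *probed*, and $G$ instead shows $Z$ and an independent uniform letter, in random order.
- The hidden bit $\Xi$ equals $1$ if the use is probed, the two letters are incompatible, and $Z$ is second. Otherwise $\Xi=0$.
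- $M$ is an independent uniform element of $\mathbb F_2^P$, and $V=U+\Xi M$.

*The MAC of Theorem 1.* The state is a uniform pair $(S,N)\in\mathcal S\times\mathbb F_2^P$. Encoder 2 has the alphabet $\mathcal X_2=\mathcal S\times\mathbb F_2^P$ and does not affect the output. Encoder 1 sends
$$X_1=(\hat S,\kappa,F,T,U'),\qquad \hat S\in\mathcal S,\quad U'\in\mathbb F_2^P.$$
If $\hat S\ne S$, the output is an erasure. Otherwise it is the output of the basic channel on the input $((\kappa,S,F),\,T,\,U'+N)$.

We shall show that $C_2\ge P-\eta$ if the machine halts, and $C_2\le P-2\eta$ otherwise.

### B. Proof of the achievability part in Theorem 1

*1) Coding scheme.* Take an action on $\Omega$ that accepts every point. Join $\omega$ to $w\omega$ whenever $w\in\mathcal K$ and $w\omega\ne\omega$. This graph has degree at most $2|\mathcal K|$, so it has a proper coloring $\chi:\Omega\to\mathbb Z_Q$.

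For each $\omega$, take a cell $\mathsf A(\omega)$ with label $\kappa(w)=\chi(w\omega)$. Also take cells $\mathsf B(\omega,c)$ of kind $\mathsf B_c$ and $\mathsf C(\omega,c)$ of kind $\mathsf C_{c+\chi(\omega)}$. Link tails to heads as follows:

- type $\alpha(w,c)$ links $\mathsf A(\omega)$ to $\mathsf B(w\omega,c)$;
- type $\gamma(w,c+\chi(w\omega))$ links $\mathsf A(\omega)$ to $\mathsf C(w\omega,c)$;
- type $\beta(g)$ links $\mathsf B(\omega,c)$ to $\mathsf C(g\omega,c)$.

Since $\kappa(w)=\kappa(1)$ exactly when $w\omega=\omega$, the labels are valid and tied pointers lead to the same cell. The triangle ports of each type form triples in which every port points to the cells of the other two.

Take three replicas of this structure, indexed by $\mathbb Z_3$, and $n_0=3|\Omega|$ uses, indexed by $(\omega,i)$. Use $(\omega,i)$ holds $\mathsf A(\omega)$ from replica $i$, the cells $\mathsf B(\omega,\cdot)$ from replica $i+1$, and the cells $\mathsf C(\omega,\cdot)$ from replica $i+2$. Every link now joins different times.

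Given $S^{n_0}$, choose $F^{n_0}$ and $T^{n_0}$ by two rules.

- For two linked anchors, put the sum of their checksums in $T$ at the tail's time. Each anchor sends the other's wanted vector, with this sum added to its first entry. This respects the checksums and takes exactly $b_1$ bits per use.
- In each linked pair of direction ports and each triple of triangle ports, give every copy the donor's vectors. Arrange them so that each wanted vector is the vector sent by the corresponding port at the other end of its pointer.

Transmission proceeds in blocks of length $n_0$. In each block, Encoder 2 sends the pairs $(S_t,U_t+N_t)$ of the next block, where the symbols $U_t$ carry its message. Encoder 1 cribs these pairs. In the next block it applies the two rules and sets $\hat S_t=S_t$ and $U'_t=U_t+N_t$. Only the first block is lost.

*2) The rate.* Suppose that none of the at most $\Delta$ times linked to $t$ is probed. Then the receiver knows each wanted vector at time $t$, except in the column removed at the partner cell. It therefore knows a box containing $Z_t$. A letter incompatible with $Z_t$ lies outside this box, so $\Xi_t$ is known.

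Hence $\Xi_t$ can be unknown only if $t$ and a linked time are both probed, and
$$H(\Xi^{n_0}|G^{n_0})\le n_0\Delta q^2=n_0\eta.$$
The channel from $U^{n_0}$ to the output is memoryless across blocks. With uniform inputs its mutual information is at least $n_0P-H(\Xi^{n_0}|G^{n_0})$. The channel coding theorem gives $C_2\ge P-\eta$.

### C. From boxes to a finite action

The converse rests on the following statement. From now on, cells at different times are distinct, and $\theta$ lists the columns of all cells.

**Proposition 1.** *There is a constant $c_0$, computable from the test, with the following property for every $D\ge100$ and every $n$. Let $Z^n$ be random letters with state parts $S^n$ and views $\tilde Y^n$, and let $J$ be a finite random variable. Suppose that:*

*(a) $(Z^n,J)$ is independent of $\theta$, and $Z^n$ is a function of $(S^n,J)$;*

*(b) there are boxes $\mathcal B_t$, each a function of $J$ and $(\tilde Y_r)_{r\ne t}$, with $\frac1n\sum_t\Pr[Z_t\notin\mathcal B_t]\le D^{-4}$;*

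*(c) $H(Z^n|J,\tilde Y^n)\ge n(L\rho-5)$.*

*Then some finite action rejects at most a fraction $c_0D^{-1/2}$ of its points.*

Put $\varepsilon=D^{-1/2}$. All constants implied by $O(\cdot)$ in this subsection are computable from the test alone. A random collection is *small* if its expected size is $O(\varepsilon n)$.

#### 1) Two entropy bounds

For fixed $(Z^n,J)$, each box is a function of $\theta$. For a pointer $j$ at time $t$, let $\Lambda_j(\theta)$ be its column in $\mathcal B_t$ if $Z_t\in\mathcal B_t$, and let it be $1$ otherwise. This function does not depend on the coordinate of $j$'s own cell. Pointers tied by the label of $Z_t$ have the same function.

A *schedule* is an order $\prec$ of the cells together with an initial segment $\mathcal I$. We allow two kinds.

- The schedule is independent of $(Z^n,J,\theta)$.
- The segment $\mathcal I$ is empty, and the cells are sorted by ranks, with equal ranks ordered in a fixed way. The ranks take $O(D)$ values and depend only on $(Z^n,J)$ and independent randomness.

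Let $\theta'$ be an independent copy of $\theta$. For a set $\mathcal R$ of cells, obtain $\theta^{\mathcal R}$ from $\theta$ by taking the coordinates in $\mathcal R$ from $\theta'$. Write $\theta^{\prec k}$ when $\mathcal R=\{l:l\prec k\}$. A pointer $j$ in cell $k$ is

- *moved* if $\Lambda_j(\theta^{\prec k})\ne\Lambda_j(\theta)$;
- *exposed* if $k\notin\mathcal I$ and $\Lambda_j(\theta^{\mathcal I})\ne\Lambda_j(\theta)$.

A port is moved, or exposed, if one of its pointers is. Define three total weights:

- $\Phi_0$ is the weight of the unmoved ports in $\mathcal I$;
- $\Phi_1$ is the weight of the unexposed ports outside $\mathcal I$ that are donors or moved anchors;
- $\Phi_2$ is the weight of the unexposed, unmoved ports outside $\mathcal I$.

**Lemma 1.** *For every schedule and for $i=1,2$,*
$$n\rho\le\mathbb E[\Phi_0+\Phi_i]+O(n/D). \tag{3}$$

*Proof.* Let $J^*$ consist of $J$, the schedule and $\theta'$. By (c),
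$$H(Z^n|J^*,\tilde Y^n)\ge nL\rho-O(n\log D). \tag{4}$$
We bound this entropy by the expected length of a prefix-free description for a reader who knows $(J^*,\tilde Y^n)$.

Call a cell $k$ at time $t$ *faulty* if $\mathcal B_t$ misses $Z_t$ at one of $\theta,\theta^{\prec k},\theta^{\mathcal I}$. Each of these three vectors is uniform given $Z^n$, $J$ and the schedule. So the expected number of faulty cells is $O(nD^{-4})$. A cell or a box takes $O(D^3L)$ bits to write out. We can therefore write out all faulty cells and their boxes, and add $O(\log D)$ bits of flags per cell, at an expected cost of $O(nL/D)$.

*Case $i=2$.* Describe the cells in order. On reaching $k$, the reader knows the earlier cells and can compute their views under $\theta'$. It thus knows the boxes at $\theta$ and $\theta^{\prec k}$, and also at $\theta^{\mathcal I}$ if $k\notin\mathcal I$.

Suppose that $k$ is not faulty. If a port is moved or exposed, two correct boxes omit different columns of one of its wanted vectors. That vector, and hence the checksum, is then known. We supply the checksums of the other ports. The checksums, the view and a correct box determine the cell, including the label. The supplied checksums take at most $L(\Phi_0+\Phi_2)$ bits, and (4) gives (3).

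*Case $i=1$.* Let $S_{\rm d}$ be the contents of all donors. Let $E_k$ be the columns and entries that the box at $\theta^{\prec k}$ specifies for the anchors of $k$, and let $E=(E_k)_k$. We first show that
$$H(Z^n|J^*,\tilde Y^n,S_{\rm d},E)=O(nL/D). \tag{5}$$

Number the cells $1,\dots,\nu$ in order. Let $y_k$ be the part of the view belonging to cell $k$. Let $v_k,x_k,s_k$ be the wanted vectors, sent vectors and checksums of its anchors. Put
$$\Gamma_k=(J^*,S_{\rm d},v_{<k},y_{>k},E_{>k}).$$
Each $E_l$ depends on $\theta$ only through $\theta_{>l}$. Hence $\theta_k$ is independent of $(Z^n,\Gamma_k,E_k)$.

Han's inequality [14] says that deleting a uniformly chosen one of $m$ coordinates retains, on average, at least a fraction $1-1/m$ of the entropy. Therefore
$$
\begin{aligned}
H(y_k|\Gamma_k,E_k)&\ge\log m+(1-1/m)H(x_k|\Gamma_k,E_k)\\
&\ge\log m+H(s_k|\Gamma_k,E_k)-O(L/D),
\end{aligned}
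$$
because $s_k$ is a function of $x_k$ and has $O(DL)$ bits. Unless $k$ is faulty, $(E_k,s_k)$ determines $v_k$. By Fano's inequality,
$$\sum_k\big[H(y_k,E_k|\Gamma_k)-H(v_k|\Gamma_k)\big]\ge\nu\log m-O(nL/D).$$
As in the Csiszár–Körner identity [15], the left side telescopes, to
$$H(\tilde Y^n,E|J^*,S_{\rm d})-H(v_1,\dots,v_\nu|J^*,S_{\rm d}).$$
By (a), the last entropy plus $\nu\log m$ equals $H(Z^n,\theta|J^*,S_{\rm d})$. Since $(\tilde Y^n,E)$ is a function of $(Z^n,\theta,J^*)$, this proves (5).

It remains to describe $(S_{\rm d},E)$. Describe the cells of $\mathcal I$ as in the case $i=2$; this also gives their $E_k$. For each nonfaulty cell outside $\mathcal I$, supply the columns of $E_k$ and the checksums counted in $\Phi_1$.

The reader recovers the exposed ports from the boxes at $\theta$ and $\theta^{\mathcal I}$. It then knows all donors and all moved anchors. On an unmoved anchor, $E_k$ agrees with the box at $\theta$. The supplied checksums take at most $L(\Phi_0+\Phi_1)$ bits, so (4) and (5) give (3). ∎

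Let $\pi_j=2$ for a tail and $\pi_j=1$ for a head. For an unexposed pointer $j$ outside $\mathcal I$, its anchor and direction ports contribute to $\frac23\Phi_1+\frac13\Phi_2$ exactly
$$\tfrac23Da_j\pi_j, \tag{6}$$
whether or not $j$ is moved.

#### 2) Each pointer selects a cell

Fix $(Z^n,J)$, and let $f_{j,d}$ be the weight of $\Lambda_j$ in degree $d$, as defined in Appendix B. These weights sum to one. Write
$$\langle h_j\rangle=\frac1{n\bar a}\,\mathbb E\sum_ja_jh_j,$$
so that $\langle\pi_j\rangle=3/2$. In this step we divide (3) by $nD\bar a$. Triangle ports then contribute $O(\varepsilon^2)$.

First take a uniformly random order and $\mathcal I=\emptyset$. A set of $d$ cells other than $k$ contains a predecessor of $k$ with probability $d/(d+1)$. The direction donors contribute $1/2$. So (3) with $i=1$, together with (16) of Appendix B, gives
$$\Big\langle\sum_df_{j,d}\frac d{d+1}\Big\rangle\ge\frac12-O(\varepsilon^2). \tag{7}$$

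Next put each cell in $\mathcal I$ independently with probability $\varepsilon$. Let $\psi(d)=(1-(1-\varepsilon)^d)/\varepsilon$. A pointer outside $\mathcal I$ is exposed with probability $\varepsilon\sum_df_{j,d}\psi(d)$. Combine the two bounds (3) with weights $2/3$ and $1/3$, and use (6):
$$1-O(\varepsilon^2)\le2\varepsilon+(1-\varepsilon)\Big(1-\tfrac23\varepsilon\Big\langle\pi_j\sum_df_{j,d}\psi(d)\Big\rangle\Big).$$
It follows that
$$\Big\langle\pi_j\sum_df_{j,d}(\psi(d)-1)\Big\rangle\le O(\varepsilon). \tag{8}$$

For $\pi\in\{1,2\}$ and $\varepsilon\le1/10$,
$$\frac\pi5(\psi(d)-1)+\frac12-\frac d{d+1}\ge\frac1{100}\,\mathbf 1\{d\ne1\}.$$
This is immediate for $d=0,1$. For the other degrees, note that $\psi(d)-1$ is at least $0.9$ for $d=2$, at least $1.71$ for $d=3,4$, and at least $3$ for $d\ge5$. With (7) and (8), we obtain $\langle1-f_{j,1}\rangle=O(\varepsilon)$.

Define the *target* $\sigma(j)$ as the cell, other than $j$'s own, that carries the largest degree-one weight of $\Lambda_j$. Choose among maximizers by a fixed rule, so that tied pointers have equal targets. Lemma 4 (Appendix B) now gives the following for every schedule.

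> **(★)** Outside a small set of pointers, $j$ is moved exactly when $\sigma(j)$ precedes its cell, and a pointer $j$ outside $\mathcal I$ is exposed exactly when $\sigma(j)\in\mathcal I$.

#### 3) Targets are mutual

Call a pointer *forward* if its target comes after its cell. For $\mathcal I=\emptyset$, (★) and (3) with $i=2$ give
$$\mathbb E\sum_{j\text{ forward}}a_j\ge n\bar a/2-O(\varepsilon n). \tag{9}$$

Let $a(k,l)$ be the total weight of the pointers in $k$ with target $l$. Call $\{k,l\}$ *unbalanced* if $a(k,l)\ne a(l,k)$. Let $\mathcal M$ be a maximal family of disjoint unbalanced pairs.

Give each pair in $\mathcal M$, and each remaining cell, an independent uniform rank in $\{2,4,\dots,2D\}$. In each pair, add one to the rank of the cell with the larger weight toward the other. A pair then contributes at most $(a(k,l)+a(l,k)-1)/2$ to (9). Every other pointer is forward with probability at most $1/2+1/D$. Hence $\mathcal M$ is small.

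Now put the cells of $\mathcal M$ first, and give the others independent uniform ranks in $\{1,\dots,D\}$. Pointers leaving the cells of $\mathcal M$ form a small set. Pointers entering them from outside are never forward, so by (9) they form a small set too. Every unbalanced pair meets a cell of $\mathcal M$. Thus all pointers outside a small set lie in balanced pairs.

A cell has at most one pointer of each type, and the weights are distinct powers of two. In a balanced pair, the same types therefore occur in both directions. We call two such opposite pointers of one type a *link*.

#### 4) Links join tails to heads

Consider a link whose type has weight $a$ and which has $r\in\{0,1,2\}$ tails. When (★) applies, its anchor and direction ports contribute $2Da$ to $\Phi_0+\Phi_1$ if the link meets $\mathcal I$, and $Da(1+r)$ otherwise. The sum of $a(1+r)$ over all links is at most $n\bar a$. So (3) gives
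$$\mathbb E\sum_{\text{links meeting }\mathcal I}a(r-1)\le O(\varepsilon n). \tag{10}$$

Take for $\mathcal I$ all the $\mathsf A$-cells. No term of (10) is negative, and every two-tailed link of a type $\alpha$ or $\gamma$ occurs. These links therefore form a small set. Tails and heads of each type are equally numerous, so the two-headed links of these types form a small set as well.

Next take all the $\mathsf A$-cells and $\mathsf B$-cells. The negative terms now come from two-headed $\alpha$-links, which have just been bounded. Hence the two-tailed $\beta$-links form a small set, and so do the two-headed ones.

By changing a small set of targets, we can therefore match the tails of each type perfectly with its heads. From now on, targets and links refer to these matchings. Statement (★) remains valid. The links of type $\beta(g)$ define a bijection $\beta_g$ from the $\mathsf B$-cells to the $\mathsf C$-cells.

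#### 5) Triangles close

A triangle donor of type $(g,w)$ has two targets, a $\mathsf B$-cell $l$ and a $\mathsf C$-cell $l'$. Call it *closed* if $\beta_g(l)=l'$. Every $\mathsf B$-cell and every $\mathsf C$-cell is a target of exactly one donor of each triangle type.

Let $p(l,l')$ be the weight of the triangle donors with targets $(l,l')$. Let $p'(l,l')$ be the sum of $\tau(g,w)$ over the types with $\beta_g(l)=l'$. Both are integers in $[0,\tau_0]$, and both sum to $n\bar\tau$ over all pairs. If $p(l,l')=p'(l,l')$, uniqueness of binary expansions shows that all donors with these targets are closed. The number of donors that are not closed is thus at most a constant times the number of pairs with $p'>p$.

Each such pair is joined by a link, and the graph of links has bounded degree. So we can greedily choose a constant fraction $\mathcal M'$ of these pairs at mutual distance at least three. Take $\mathcal I=\emptyset$ and order the cells in four groups: the chosen $\mathsf C$-cells, the chosen $\mathsf B$-cells, all $\mathsf A$-cells, and the rest.

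Consider the triangle ports that precede both of their targets.

- In a chosen pair, their weight is at most $2\tau_0-p'(l,l')$.
- In the $\mathsf A$-cells, their weight is $n\bar\tau-\sum_{\mathcal M'}(2\tau_0-p(l,l'))$.
- In the last group there are none.

Their total weight is at most $n\bar\tau-|\mathcal M'|$.

Combine the two bounds (3) with weights $2/3$ and $1/3$. By (6), the anchor and direction ports contribute exactly $nD\bar a$. We need (★) only for triangle ports, whose weights do not grow with $D$. Therefore
$$n\rho\le nD\bar a+n\bar\tau-\tfrac13\mathbb E|\mathcal M'|+O(\varepsilon n).$$
Since $\rho=D\bar a+\bar\tau$, the family $\mathcal M'$ is small. So is the set of triangle donors that are not closed.

#### 6) The action

Let each generator $g$ act on the $\mathsf C$-cells by $\beta_g\beta_1^{-1}$. Take an $\mathsf A$-cell whose targets were not changed in step 4 and whose triangle donors are all closed. Let $\kappa$ be its label, and fix $c\in\mathbb Z_Q$. Let $l_w$ and $z_w$ be the targets of its pointers $\alpha(w,c)$ and $\gamma(w,c+\kappa(w))$.

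Closure gives $\beta_1(l_w)=z_w$ and $\beta_g(l_w)=z_{gw}$. Hence $z_{gw}=gz_w$ whenever $w,gw\in\mathcal K$. By induction on word length, $z_w=wz_1$ for all $w\in\mathcal K$.

If $\kappa(w)=\kappa(1)$, the pointers to $z_w$ and $z_1$ are tied, so $z_w=z_1$. Otherwise $z_w$ and $z_1$ are $\mathsf C$-cells of different kinds, so they differ. As $\kappa$ is a label, $z_1$ is accepted.

The map from pairs ($\mathsf A$-cell, $c$) to $z_1$ is a bijection onto the $nQ$ $\mathsf C$-cells. The expected rejected fraction is therefore $O(\varepsilon)$, and some value of $(Z^n,J)$ gives the required action. This proves Proposition 1. ∎

### D. Proof of the converse in Theorem 1

Choose $D\ge100$ with $c_0D^{-1/2}<\lambda$, and assume that the machine does not halt. Then conditions (a)–(c) cannot all hold. Let $\mathcal G$ be the alphabet of $G$, which does not depend on $P$. We first treat the basic channel.

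**Lemma 2.** *There is a computable $P_0$ such that the following holds for $P\ge P_0$. Let $S^n$ be uniform and independent of $(W,N^n)$. Let the inputs $Z^n,T^n,U^n$ be functions of $(W,N^n,S^n)$, where $Z_t$ has state part $S_t$. Then*
$$I(W;G^n,M^n,V^n)\le n(P-3\eta)+\big[I(W;G^n)-H(U^n|W,G^n)\big]^+. \tag{11}$$

*Proof.* We omit the superscript $n$. Since $3\eta\le1$, we may assume that the left side is at least $n(P-1)$. The sequence $M$ is independent of $(W,G,U,\Xi)$, and given $M$, the pairs $(V,\Xi)$ and $(U,\Xi)$ determine each other. Hence
$$
\begin{aligned}
I(W;G,M,V)&\le I(W;G)+nP-H(V|W,G,M)\\
&=nP+I(W;G)-H(U|W,G)\\
&\qquad-H(\Xi|W,G,U)+H(\Xi|W,G,M,V).
\end{aligned}
\tag{12}
$$
The last term is at most $n$, so
$$H(U|W,G)\le I(W;G)+2n\le n(\log|\mathcal G|+2). \tag{13}$$

*The last term of (12) is at most $n\eta$.* The variables $(W,G,M,V,\Xi^{t-1})$ determine $U^{t-1}$. List the values of $U_t$ whose probability given $(W,G,U^{t-1})$ is at least $2^{-P/2}$. By Markov's inequality, the list misses $U_t$ with probability at most $2H(U_t|W,G,U^{t-1})/P$.

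Of the two candidates $V_t$ and $V_t+M_t$, the false one is $U_t+M_t$. It is uniform and independent of the list, so it is listed with probability at most $2^{-P/2}$. By (13), we can thus guess $\Xi_t$ with an error probability whose average over $t$ is at most
$$2(\log|\mathcal G|+2)/P+2^{-P/2}.$$
Fano's inequality gives the claim for a computable $P_0$.

*The term $H(\Xi|W,G,U)$ is at least $4n\eta$.* Put
$$\Pi_t=\big(W,N,U,T,(G_r,\Xi_r)_{r\ne t}\big),$$
and let $p$ be the law of $Z_t$ given a value of $\Pi_t$. Sort the letters by decreasing probability, and keep those compatible with all their predecessors. The kept letters lie in a box $\mathcal B_t$. Each discarded letter has an incompatible predecessor, so
$$p(\mathcal Z\setminus\mathcal B_t)\le\sum_{\{z,z'\}\text{ incompatible}}\min\{p(z),p(z')\}.$$

An incompatible ordered pair $(z,z')$ is shown with $\Xi_t=0$ with probability $qp(z)/(2|\mathcal Z|)$, and with $\Xi_t=1$ with probability $qp(z')/(2|\mathcal Z|)$. The binary entropy satisfies $h_2(x)\ge2\min\{x,1-x\}$. Therefore
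$$H(\Xi|W,G,U)\ge\sum_tH(\Xi_t|\Pi_t,G_t)\ge\frac{2q}{|\mathcal Z|}\sum_t\Pr[Z_t\notin\mathcal B_t]. \tag{14}$$

Define the views at all times, including probed ones. Let $J$ consist of $(W,N,U,T,\Xi)$, the probed times, and the pairs shown at those times. Then (a) holds, and $\mathcal B_t$ is a function of $J$ and the views at other times.

We check (c). The pair $(J,\tilde Y)$ is determined by $(W,N,U,G)$ and $n$ further bits, which identify the true letter in each probe. Since $S$ is independent of $(W,N,\theta)$,
$$
\begin{aligned}
I(S;J,\tilde Y)&\le H(U,G|W,\theta)+n\\
&=H(G|W)-H(\theta)+H(U|W,G)+n\\
&\le H(G|\theta)+3n\\
&\le n(b_0+b_1+5).
\end{aligned}
$$
The third line uses (13). The fourth holds because the probe indicator and the pair shown add at most $1+2q\log|\mathcal Z|\le2$ bits per use. By (1), condition (c) holds.

The error bound in (b) must therefore fail. By (2), the right side of (14) is at least $2qnD^{-4}/|\mathcal Z|=4n\eta$. Substituting the two estimates in (12) proves (11). ∎

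Now take a code for the MAC. Fix $W_1$ and put $W=W_2$. With either cribbing pattern, $X_2^n$ is a function of $(W,S^n,N^n)$, and $X_1^n$ is a function of $X_2^n$. Define the output of the basic channel at all times, including those at which the MAC erases it. Lemma 2 applies, with $U_t=U'_t+N_t$.

Given $(X_2^n,S^n)$, the sequence $G^n$ is independent of $(W,N^n)$, and $U^n$ and $N^n$ determine each other. Hence
$$
\begin{aligned}
I(W;G^n)-H(U^n|W,G^n)&\le I(W;X_2^n,S^n)-H(N^n|W,X_2^n,S^n)\\
&=H(X_2^n,S^n)-H(N^n,S^n|W)\\
&\le H(S^n|X_2^n).
\end{aligned}
\tag{15}
$$
The last step holds because $H(N^n,S^n|W)=n\log|\mathcal X_2|$. This is where the pad $N^n$ is used: whatever Encoder 1 learns about the message is paid for by uncertainty in $U^n$.

Let $\delta=\frac1n\sum_t\Pr[\hat S_t\ne S_t]$. Counting the output bits other than $M^n$ gives
$$I(W;Y^n)\le n\big[(1-\delta)P+\log|\mathcal G|+1\big].$$
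So either $I(W;Y^n)<n(P-1)$, or $\delta\le(\log|\mathcal G|+2)/P$. Choose $P\ge P_0$ so large that the second alternative implies
$$2h_2(\delta)+\delta\log|\mathcal S|\le\eta.$$

By Fano's inequality, $H(S^n|X_2^n)\le n[h_2(\delta)+\delta\log|\mathcal S|]$. Moreover, $Y^n$ is a function of $(G^n,M^n,V^n)$ and the erasure pattern, whose entropy is at most $nh_2(\delta)$. Using (11) and (15), we find in both alternatives that
$$I(W;Y^n)\le n(P-2\eta).$$
Fano's inequality for the message now gives $C_2\le P-2\eta$.

Finally, use $r=\lceil\ell/\eta\rceil$ independent copies of the channel in parallel. The achievable rate is multiplied by $r$. So is the upper bound, because its proof did not use causality. Take $R^*=r(P-2\eta)$. All parameters were computed from the test, $\lambda$ and $\ell$, so Theorem 1 follows. ∎

### E. Proof of Theorem 2

Use the same basic channel, with a uniform state $S\in\mathcal S$. Encoder 2 sends $(\kappa,F,T)$, Encoder 1 sends $U$, and the output is $(G,M,V)$.

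If the machine halts, Encoder 2 applies the two rules of Section IV-B. This gives $C_1\ge P-\eta$ without any cribbing.

If it does not halt, fix $W_2$ and put $W=W_1$. Since Encoder 2 does not crib, its inputs depend only on $S^n$, and so $I(W;G^n)=0$. The sequence $U^n$ is a function of $(W,S^n)$, even if Encoder 1 cribs and knows the state. Lemma 2 with constant $N^n$ gives $C_1\le P-3\eta$. Parallel copies complete the proof as before. ∎

### F. Proof of Corollary 1

Theorems 1 and 2 cover three of the patterns. For the fourth, [4, Theorem 1] states that $\mathcal C$ is the union of the sets of nonnegative pairs satisfying
$$R_1\le H(X_1|V),\qquad R_2\le B,\qquad R_1+R_2\le I(V,X_1;Y)+B,$$
where $B=I(U;Y|V,X_1)-I(U;S|V)$. Here $U$ and $V$ denote auxiliary variables with explicit cardinality bounds, and the union is over the laws
$$p(v)\,p(s)\,p(x_1|v)\,p(u,x_2|s,v)\,p(y|x_1,x_2,s).$$

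Replacing $B$ by $\max\{B,0\}$ does not change the union, because making $U$ constant gives $B=0$ and preserves the other terms. The largest weighted sum of rates for a given law is then a computable function, with a computable modulus of continuity, on a product of simplices. A grid search approximates its maximum. ∎

## Appendix

### A. Permutation tests

**Lemma 3** ([9, Theorems 7.3 and 7.4] and [10, Theorem 2.31]; see also [11, Proposition 2]). *An algorithm maps each Turing machine to a test and a rational $\lambda>0$ with the following properties. If the machine halts on empty input, some finite action accepts all its points. Otherwise every finite action rejects at least a fraction $\lambda$ of its points.*

The cited tests draw one of finitely many conditions at random. We require all conditions of positive probability at once, which preserves perfect actions and cannot lower the rejected fraction. Words that the test ignores may be added to give $\mathcal K$ the closure property used above.

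### B. Functions close to a single coordinate

Let $\Lambda$ be a function of independent coordinates $\theta_k$, with values in $\{1,\dots,m\}$. Let $\mathbf e(\theta)\in\mathbb R^m$ be the unit vector indexed by $\Lambda(\theta)$. Write its orthogonal Efron–Stein decomposition [16, Section 8.3] as $\mathbf e=\sum_{\mathcal U}\mathbf e_{\mathcal U}$, over sets $\mathcal U$ of coordinates. The *weight in degree $d$* is $f_d=\sum_{|\mathcal U|=d}\|\mathbf e_{\mathcal U}\|_2^2$. Expanding the inner product of $\mathbf e(\theta)$ and $\mathbf e(\theta^{\mathcal R})$ gives
$$\Pr[\Lambda(\theta^{\mathcal R})\ne\Lambda(\theta)]=\sum_{\mathcal U\cap\mathcal R\ne\emptyset}\|\mathbf e_{\mathcal U}\|_2^2. \tag{16}$$

The next lemma is a version of the theorem of Friedgut, Kalai and Naor [17]. We include a proof because the constant must not depend on $m$.

**Lemma 4.** *Let $l$ maximize $\|\mathbf e_{\{l\}}\|_2^2$. Then, for every set $\mathcal R$,*
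$$\big|\Pr[\Lambda(\theta^{\mathcal R})\ne\Lambda(\theta)]-\mathbf 1\{l\in\mathcal R\}\big|\le26(1-f_1).$$

*Proof.* Put $u=1-f_1$. Split the coordinates into two groups $x$ and $y$, carrying degree-one weights $a$ and $b$. Primes denote independent copies. The second difference
$$\mathbf e(x,y)-\mathbf e(x',y)-\mathbf e(x,y')+\mathbf e(x',y')$$
has mean square at most $4u$. Its entries are integers with sum zero, so it is nonzero with probability at most $2u$.

The events $\mathbf e(x,y'')\ne\mathbf e(x',y'')$ and $\mathbf e(x'',y)\ne\mathbf e(x'',y')$ are independent. By (16), their probabilities are at least $a$ and $b$. Suppose that both occur, and that the second differences on $\{x,x'\}\times\{y,y''\}$ and $\{x,x''\}\times\{y,y'\}$ vanish. Then $\mathbf e(x,y)$ differs from both $\mathbf e(x',y)$ and $\mathbf e(x,y')$, so the displayed second difference is nonzero. Hence $ab\le6u$.

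Let $f^*=\|\mathbf e_{\{l\}}\|_2^2$. Averaging over a uniformly random split gives $f_1(f_1-f^*)\le24u$. Thus $f_1-f^*\le25u$, and $1-f^*\le26u$. The claim follows from (16). ∎

## References

[1] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inform. Theory*, vol. 9, pp. 19–31, 1980.

[2] F. M. J. Willems and E. C. van der Meulen, "The discrete memoryless multiple-access channel with cribbing encoders," *IEEE Trans. Inform. Theory*, vol. 31, pp. 313–327, 1985.

[3] A. Somekh-Baruch, S. Shamai and S. Verdú, "Cooperative multiple-access encoding with states available at one transmitter," *IEEE Trans. Inform. Theory*, vol. 54, pp. 4448–4469, 2008.

[4] S. I. Bross and A. Lapidoth, "The state-dependent multiple-access channel with states available at a cribbing encoder," arXiv:1007.3896.

[5] A. El Gamal and M. Aref, "The capacity of the semideterministic relay channel," *IEEE Trans. Inform. Theory*, vol. 28, p. 536, 1982.

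[6] R. Kolte, A. Özgür and H. Permuter, "Cooperative binning for semideterministic channels," arXiv:1508.05149.

[7] I. B. Gattegno, H. H. Permuter, S. Shamai and A. Özgür, "Cooperative binning for semi-deterministic channels with non-causal state information," arXiv:1703.08099.

[8] A. Zaidi, S. Shamai, P. Piantanida and L. Vandendorpe, "Bounds on the capacity of the relay channel with noncausal state at source," arXiv:1104.1057.

[9] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[10] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[11] M. Xiao, "The uncomputability of quantum capacity," arXiv:2612.19998.

[12] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[13] F. Salek and G. Smith, "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853.

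[14] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inform. Control*, vol. 36, pp. 133–156, 1978.

[15] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inform. Theory*, vol. 24, pp. 339–348, 1978.

[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, pp. 427–437, 2002.
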